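# Limits of consistent systems of Sylvester-type quaternion matrix equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when the system of real, complex or quaternion matrix equations $A_iX_iB_i+C_iX_{i+1}D_i=E_i$, $i=1,\dots,k$, can be made consistent by arbitrarily small changes of its matrices. This is possible if and only if $2k(k+1)$ explicit rank inequalities hold. In that case, a change of size $O(t)$ in the coefficients, with the $E_i$ fixed, gives a solution of norm $O(t^{-(2k+1)})$. For every $k$ there is a system for which this exponent cannot be lowered. We prove the same results, with $k(k+1)/2$ inequalities, for structure-preserving changes of the quaternion system $A_iX_iA_i^{\eta*}+C_iX_{i+1}C_i^{\eta*}=E_i$ with $\eta$-Hermitian right-hand sides and unknowns.

## 1. Introduction

This paper concerns the chain of two-sided Sylvester-type matrix equations
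$$A_iX_iB_i+C_iX_{i+1}D_i=E_i,\qquad i=1,\dots,k, \tag{1.1}$$
in the unknowns $X_1,\dots,X_{k+1}$. Baksalary and Kala [2] solved the case $k=1$. He, Agudelo, Wang and De Moor [9] treated $k=3$ and conjectured a criterion for all $k$. He [8] proved the conjecture: (1.1) is consistent exactly when $2k(k+1)$ rank equalities hold. Wang and Xie [14] extended this to chains with additional one-sided terms.

Both sides of each of these equalities can drop in a limit, and the set of consistent systems is in general not closed. For example,
$$\binom10X_1\begin{pmatrix}1&0\end{pmatrix}+\binom00X_2\begin{pmatrix}0&0\end{pmatrix}=\begin{pmatrix}0&1\\1&0\end{pmatrix} \tag{1.2}$$
has no solution, although for every real $t\neq0$
$$\binom1t t^{-1}\begin{pmatrix}1&t\end{pmatrix}+\binom t0(-t^{-3})\begin{pmatrix}t&0\end{pmatrix}=\begin{pmatrix}0&1\\1&t\end{pmatrix}. \tag{1.3}$$

We call (1.1) *almost consistent* if it is a limit of consistent systems of the same sizes. Equivalently, the infimum in the associated total least squares problem (cf. [7]) is zero. No finite precision in the data can distinguish such a system from a consistent one. Which systems are almost consistent, and how large must the solutions of nearby systems be? To our knowledge these questions have not been considered for (1.1). We answer both for all $k$ and all sizes. We also answer them for the second system studied in [8],
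$$A_iX_iA_i^{\eta*}+C_iX_{i+1}C_i^{\eta*}=E_i\quad(i=1,\dots,k),\qquad X_j=X_j^{\eta*}\quad(j=1,\dots,k+1). \tag{1.4}$$

The closest earlier results on limits come from quiver theory. Orbit closures of representations of type $A$ and of Dynkin type are described by rank inequalities [1, 3]. Kerkmann and Reineke [11] gave a numerical criterion for a Dynkin quiver Grassmannian to be nonempty. Our Lemma 3.1 is a type $A$ statement of the latter kind. We prove it directly, because we need it over the quaternions and in a Lagrangian form. Lemma 3.2 uses two standard tools: the ordering of indecomposables in the Auslander–Reiten quiver, and a contracting slice transversal to an orbit. Cancellation between diverging terms, as in (1.3), is familiar from the border rank of tensors [4].

Section 2 states the criterion and the sharpness of the growth rate. Section 3 proves them, and Section 4 treats (1.4).

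Throughout, $\mathbb F$ is $\mathbb R$, $\mathbb C$ or the quaternion algebra $\mathbb H$. Spaces of columns are right $\mathbb F$-spaces, and empty matrices are allowed. We write $r(M)$, $M^*$, $M^\dagger$ and $\|M\|$ for the rank, conjugate transpose, Moore–Penrose inverse and spectral norm of $M$. The unknown $X_i$ has size $p_i\times q_i$, and $E_i$ has $\ell_i$ columns. The parameter $t$ is real, and $a_+=\max(a,0)$. For a family of matrices $V_1,\dots,V_{k+1}$ we put $V_{[i]}=\operatorname{diag}(V_i,V_{i+1})$.

## 2. The main result

For $1\le m\le n\le k$, form the block tridiagonal matrix
$$W_{m,n}=\begin{pmatrix}
0&B_m\\
A_m&E_m&C_m\\
&D_m&0&B_{m+1}\\
&&A_{m+1}&-E_{m+1}&C_{m+1}\\
&&&\ddots&\ddots&\ddots\\
&&&&A_n&(-1)^{n-m}E_n&C_n\\
&&&&&D_n&0
\end{pmatrix}.$$
We use four submatrices $W^{AC}_{m,n},W^{AD}_{m,n},W^{BC}_{m,n},W^{BD}_{m,n}$, named after the end blocks that they retain. The superscript $A$ means that the first block row is deleted, and $B$ that the first block column is deleted. The superscript $C$ means that the last block row is deleted, and $D$ that the last block column is deleted. For $m=n=i$ the four matrices are
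$$\begin{pmatrix}A_i&E_i&C_i\end{pmatrix},\qquad \begin{pmatrix}A_i&E_i\\0&D_i\end{pmatrix},\qquad\begin{pmatrix}B_i&0\\E_i&C_i\end{pmatrix},\qquad\begin{pmatrix}B_i\\E_i\\D_i\end{pmatrix}.$$

The theorem of [8] says that (1.1) is consistent if and only if none of these $2k(k+1)$ matrices changes rank when all the $E_i$ are replaced by zero. The same matrices decide almost consistency. Put $\sigma_{m,n}=\sum_{i=m+1}^n(p_i+q_i)$.

**Theorem 2.1.** *For a system (1.1) over $\mathbb F$, the following statements are equivalent.*

*(1) The system is almost consistent.*

*(2) For all $1\le m\le n\le k$,*
$$\begin{aligned}
r(W^{AC}_{m,n})&\le p_m+\sigma_{m,n}+p_{n+1},&\qquad r(W^{AD}_{m,n})&\le p_m+\sigma_{m,n}+q_{n+1},\\
r(W^{BC}_{m,n})&\le q_m+\sigma_{m,n}+p_{n+1},& r(W^{BD}_{m,n})&\le q_m+\sigma_{m,n}+q_{n+1}.
\end{aligned} \tag{2.1}$$

*(3) There are matrix polynomials $A_i(t),B_i(t),C_i(t),D_i(t)$ with values $A_i,B_i,C_i,D_i$ at $t=0$, and matrices $X_i(t)$ with $t^{2k+1}X_i(t)$ polynomial, such that*
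$$A_i(t)X_i(t)B_i(t)+C_i(t)X_{i+1}(t)D_i(t)=E_i\qquad(t\ne0,\ i=1,\dots,k).$$

Thus an almost consistent system has, for every small $\varepsilon>0$, an $\varepsilon$-perturbation with a solution of norm $O(\varepsilon^{-(2k+1)})$. The implied constant depends on the system, but the exponent depends only on $k$. It is optimal, even if the $E_i$ may be perturbed.

**Theorem 2.2.** *For every $k\ge1$ there are an almost consistent system (1.1) and a constant $c>0$ with the following property. If $\varepsilon>0$ is sufficiently small and each of $A_i,B_i,C_i,D_i,E_i$ is changed by at most $\varepsilon$ in norm, then every solution of the changed system satisfies $\|X_{k+1}\|\ge c\,\varepsilon^{-(2k+1)}$.*

## 3. Proof of Theorems 2.1 and 2.2

We first replace the graph of each $X_i$ by an arbitrary subspace of the same dimension, so that part of $X_i$ may be infinite. Lemma 3.1 shows that (2.1) gives a solution in this wider sense. Lemmas 3.2 and 3.3 let us deform it into an ordinary solution of a nearby system.

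Let $\mathcal V_i=\mathbb F^{p_i}\oplus\mathbb F^{q_i}$. We omit its index when it is clear. A *path on $[m,n]$* is a tuple $(v_m,z_m,v_{m+1},\dots,z_n,v_{n+1})$, with $v_i=(x_i,y_i)\in\mathcal V_i$ and $z_i\in\mathbb F^{\ell_i}$, such that
$$A_ix_i+C_ix_{i+1}=E_iz_i,\qquad y_i=B_iz_i,\qquad y_{i+1}=D_iz_i\qquad(m\le i\le n). \tag{3.1}$$
For subspaces $\mathcal L\subseteq\mathcal V_m$ and $\mathcal L'\subseteq\mathcal V_{n+1}$, let $d_{m,n}(\mathcal L,\mathcal L')$ be the dimension of the space of paths with $v_m\in\mathcal L$ and $v_{n+1}\in\mathcal L'$. Put
$$e_{m,n}(\mathcal L,\mathcal L')=d_{m,n}(\mathcal L,\mathcal L')-\sum_{i=m}^n\ell_i+\sum_{i=m+1}^nq_i+(q_m-\dim\mathcal L)_++(q_{n+1}-\dim\mathcal L')_+ .$$

Sending a path to $(x_m,-z_m,x_{m+1},z_{m+1},x_{m+2},-z_{m+2},\dots)$ identifies the space of paths with $\ker W^{AC}_{m,n}$. Imposing $v_m=0$ changes the superscript $A$ to $B$, and imposing $v_{n+1}=0$ changes $C$ to $D$. Counting columns, we find that the right side minus the left side in (2.1) equals
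$$e_{m,n}(\mathcal V,\mathcal V),\quad e_{m,n}(\mathcal V,0),\quad e_{m,n}(0,\mathcal V),\quad e_{m,n}(0,0) \tag{3.2}$$
for $AC$, $AD$, $BC$, $BD$, respectively.

**Lemma 3.1.** *If (2.1) holds, there are subspaces $\mathcal L_i\subseteq\mathcal V_i$ of dimension $q_i$ such that $d_{i,i}(\mathcal L_i,\mathcal L_{i+1})\ge\ell_i$ for $i=1,\dots,k$.*

*Proof.* In this proof $\mathcal L'$ is either $0$ or $\mathcal V_{n+1}$. Let $\mathcal S_{m,n}(\mathcal L')\subseteq\mathcal V_m$ consist of the initial vectors of the paths on $[m,n]$ that end in $\mathcal L'$. Any path can be truncated, and a path ending in $0$ can be continued by zeros. Hence
$$\mathcal S_{m,m}(0)\subseteq\dots\subseteq\mathcal S_{m,k}(0)\subseteq\mathcal S_{m,k}(\mathcal V)\subseteq\dots\subseteq\mathcal S_{m,m}(\mathcal V). \tag{3.3}$$
Write $\mathcal S=\mathcal S_{m,n}(\mathcal L')$. For every $\mathcal L\subseteq\mathcal V_m$,
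$$d_{m,n}(\mathcal L,\mathcal L')=d_{m,n}(0,\mathcal L')+\dim(\mathcal L\cap\mathcal S). \tag{3.4}$$
When $\dim\mathcal L=q_m$, this gives
$$e_{m,n}(\mathcal L,\mathcal L')=e_{m,n}(0,\mathcal L')-\dim\frac{\mathcal L}{\mathcal L\cap\mathcal S}=e_{m,n}(\mathcal V,\mathcal L')-\dim\frac{\mathcal S}{\mathcal L\cap\mathcal S}. \tag{3.5}$$

Call $\mathcal L\subseteq\mathcal V_m$ *admissible* if $\dim\mathcal L=q_m$ and $e_{m,n}(\mathcal L,\mathcal L')\ge0$ for all $m\le n\le k$ and both $\mathcal L'$. Call $\mathcal F\subseteq\mathcal V_m$ a *seed* if $\dim\mathcal F\le q_m$ and $\dim\mathcal F/(\mathcal F\cap\mathcal S)\le e_{m,n}(0,\mathcal L')$ for the same $n$ and $\mathcal L'$. For $m=k+1$ only the conditions on $\dim\mathcal L$ and $\dim\mathcal F$ remain.

**Fact 1.** *Every seed $\mathcal F\subseteq\mathcal V_m$ lies in an admissible subspace.*

Refine (3.3) to a complete flag. Choose a member $\mathcal H$ of the flag for which $\mathcal L=\mathcal F+\mathcal H$ has dimension $q_m$. If $\mathcal S\subseteq\mathcal H$, the last expression in (3.5) equals $e_{m,n}(\mathcal V,\mathcal L')\ge0$. If $\mathcal H\subseteq\mathcal S$, then $\mathcal L+\mathcal S=\mathcal F+\mathcal S$, and the middle expression is nonnegative because $\mathcal F$ is a seed.

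**Fact 2.** *Let $\mathcal L\subseteq\mathcal V_{m-1}$ be admissible, where $2\le m\le k+1$. Let $\mathcal T\subseteq\mathcal V_m$ consist of the final vectors of the paths on $[m-1,m-1]$ that start in $\mathcal L$. Then $\mathcal T$ contains a seed $\mathcal F$ with $d_{m-1,m-1}(\mathcal L,\mathcal F)\ge\ell_{m-1}$.*

Put $f=\ell_{m-1}-d_{m-1,m-1}(\mathcal L,0)$. The two admissibility conditions with $n=m-1$ say that $f\le\dim\mathcal T$ and $f\le q_m$. For $n\ge m$, evaluating paths at $v_m$ gives
$$d_{m-1,n}(\mathcal L,\mathcal L')=d_{m-1,m-1}(\mathcal L,0)+\dim(\mathcal T\cap\mathcal S)+d_{m,n}(0,\mathcal L').$$
Therefore
$$0\le e_{m-1,n}(\mathcal L,\mathcal L')=-f+\dim(\mathcal T\cap\mathcal S)+e_{m,n}(0,\mathcal L').$$
Refine the chain of subspaces $\mathcal T\cap\mathcal S$ to a complete flag of $\mathcal T$, and let $\mathcal F$ be its member of dimension $f_+$. Then
$$\dim\mathcal F/(\mathcal F\cap\mathcal S)=(f-\dim(\mathcal T\cap\mathcal S))_+\le e_{m,n}(0,\mathcal L'),$$
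so $\mathcal F$ is a seed. Also $d_{m-1,m-1}(\mathcal L,\mathcal F)=\ell_{m-1}-f+f_+\ge\ell_{m-1}$. This proves Fact 2.

By (2.1) and (3.2), $0\subseteq\mathcal V_1$ is a seed. Applying Facts 1 and 2 alternately produces $\mathcal L_1,\dots,\mathcal L_{k+1}$. ∎

Now fix integers $\gamma_1,\dots,\gamma_{k+1}\ge0$ and put $g_i=\gamma_i+\gamma_{i+1}$. A *zigzag* is a tuple $K=(K_1,\dots,K_k)$ with $K_i\in\mathbb F^{s_i\times g_i}$. The zigzags $(U_i^{-1}K_iV_{[i]})_i$, with $U_i\in GL_{s_i}(\mathbb F)$ and $V_i\in GL_{\gamma_i}(\mathbb F)$, are *equivalent* to $K$. In other words, $K$ is a representation of the quiver
$$1\to2\leftarrow3\to4\leftarrow\cdots\to2k\leftarrow2k+1,$$
with $\mathbb F^{\gamma_i}$ at vertex $2i-1$ and $\mathbb F^{s_i}$ at vertex $2i$.

By Gabriel's theorem [6], valid over division algebras [5], every zigzag is equivalent to a direct sum of *intervals*. The interval $[a,b]$ has $\mathbb F$ at the vertices $a,\dots,b$, identity maps between them, and zero elsewhere.

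For zigzags $K,K'$ of any sizes, consider the real-linear map
$$\partial_{K,K'}(U,V)=(K_i'V_{[i]}-U_iK_i)_i ,$$
where $U_i,V_i$ range over all matrices of compatible sizes. We call $K$ *rigid* if $\partial_{K,K}$ is onto. A *scaling* is a matrix function $P\operatorname{diag}(t^{\omega_1},t^{\omega_2},\dots)P^{-1}$ with $P$ constant and all $\omega_j\in\{0,\dots,k\}$.

**Lemma 3.2.** *(1) The rigid zigzags of given sizes form a single equivalence class, which is open and dense.*

*(2) For every zigzag $K$ there are a rigid zigzag $\widetilde K$ of the same sizes and scalings $U_i(t),V_i(t)$ such that $U_i(t)^{-1}\widetilde K_iV_{[i]}(t)$ is a polynomial in $t$ with value $K_i$ at $0$. Moreover, $\widetilde K_i$ is injective on the range of $V_{[i]}(0)$.*

*Proof.* Let $\lambda(1),\lambda(2),\lambda(3),\dots$ be the sequence $0,-1,1,-2,2,\dots$. A term of odd index exceeds all earlier terms, and a term of even index is smaller than all earlier terms. Put $\rho(b)=\lambda(2k+2-b)$ and $w[a,b]=\lambda(a)+\rho(b)+k+1$. Explicitly,
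$$\begin{aligned}w[2i,2j]&=j-i,& w[2i-1,2j-1]&=2k+1-(j-i),\\ w[2i-1,2j]&=i+j-1,&\qquad w[2i,2j-1]&=2k+2-i-j.\end{aligned} \tag{3.6}$$
In particular $0\le w\le2k+1$. We claim that, for intervals $\alpha=[a,b]$ and $\beta=[a',b']$,
$$\ker\partial_{\alpha,\beta}\ne0\ \Longrightarrow\ \alpha=\beta\ \text{ or }\ w(\alpha)<w(\beta), \tag{3.7}$$
$$\partial_{\alpha,\beta}\text{ is not onto}\ \Longrightarrow\ w(\alpha)\ge w(\beta)+2. \tag{3.8}$$

The domain of $\partial_{\alpha,\beta}$ consists of the scalar functions $\varphi$ on the vertices that vanish outside $\alpha\cap\beta$. The map records $\varphi(u)-\varphi(v)$ for each arrow $u\to v$ with $u\in\alpha$ and $v\in\beta$.

Suppose that $\alpha\cap\beta\ne\emptyset$. The recorded arrows are those inside $\alpha\cap\beta$, and possibly one more at each end. There is one at the left end exactly when $a>a'$ with $a$ odd, or $a'>a$ with $a'$ even. This is the condition $\lambda(a)>\lambda(a')$. Likewise, there is one at the right end exactly when $\rho(b)>\rho(b')$. The map is injective if at least one end arrow is present, and onto if at most one is present. This gives (3.7) and (3.8).

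If $\alpha\cap\beta=\emptyset$, the kernel is zero. The target is zero unless an odd endpoint of $\alpha$ is adjacent to an even endpoint of $\beta$. In that case $\lambda(a)>\lambda(a')$ and $\rho(b)>\rho(b')$ again. The claim follows.

(1) Let $\mathcal O$ be the set of zigzags $K$ at which $\dim_{\mathbb R}\ker\partial_{\alpha,K}$ takes its least value for every interval $\alpha$. It is a finite intersection of nonempty Zariski open subsets of a real vector space, so it is open and dense. By (3.7), the matrix $(\dim_{\mathbb R}\ker\partial_{\alpha,\beta})_{\alpha,\beta}$ is triangular with nonzero diagonal when the intervals are ordered by $w$. The numbers $\dim_{\mathbb R}\ker\partial_{\alpha,K}$ therefore determine the multiplicities of the intervals in $K$. Hence $\mathcal O$ is one equivalence class.

The map $(U,V)\mapsto(U_i^{-1}K_iV_{[i]})_i$ has constant rank, and its differential at the identity is $\partial_{K,K}$. So $K$ is rigid if and only if its class is open, that is, if and only if $K\in\mathcal O$.

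(2) We may assume that $K$ is a direct sum of intervals. Give the basis vectors of a summand $\alpha$ the weight $\lfloor w(\alpha)/2\rfloor\in\{0,\dots,k\}$. Let $U_i(t)$ and $V_i(t)$ multiply each basis vector of weight $\omega$ by $t^\omega$. Let $\mathcal N$ be the space of zigzags in which an entry can be nonzero only if its column has greater weight than its row.

The map $\partial_{K,K}$ is the direct sum of the maps $\partial_{\alpha,\beta}$ over pairs of summands. By (3.8), its image and $\mathcal N$ together span the space of zigzags. By the submersion theorem, the zigzags equivalent to members of $K+\mathcal N$ fill a neighbourhood of $K$. Hence some $\widetilde K\in K+\mathcal N$ is rigid. The transformation by $U_i(t),V_i(t)$ fixes $K$ and multiplies each nonzero entry of $\widetilde K-K$ by a positive power of $t$. This proves the first assertion.

By (3.6), the intervals of weight $0$ are $[2i,2i]$, $[2i,2i+2]$, $[1,2]$ and $[2k,2k+1]$. Each has at most one odd vertex and contains all neighbours of that vertex. So the columns of weight $0$ of $K_i$ are distinct standard basis vectors. These columns are unchanged in $\widetilde K_i$, which proves the second assertion. ∎

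**Lemma 3.3.** *Let $K_i\in\mathbb F^{s_i\times g_i}$ and $G_i\in\mathbb F^{g_i\times u_i}$, with $s_i+u_i\le g_i$. If $(K_i)_i$ and $(G_i^*)_i$ are rigid, then all $K_i$ and $G_i$ have full rank, and there are $T_j\in GL_{\gamma_j}(\mathbb F)$ such that $K_iT_{[i]}G_i=0$ for all $i$.*

*Proof.* For $P=(P_i)\in\prod_iGL_{g_i}(\mathbb F)$, let $K_i'$ consist of the first $s_i$ rows of $P_i$, and let $G_i'$ consist of the last $u_i$ columns of $P_i^{-1}$. These matrices have full rank, and $K_i'G_i'=0$.

The maps $P\mapsto K'$ and $P\mapsto G'^*$ are continuous and open. By Lemma 3.2(1), the preimage of the rigid class under each map is open and dense. So both $K'$ and $G'^*$ are rigid for some $P$. Then $K_i'=U_i^{-1}K_iV_{[i]}$ and $G_i'=V'_{[i]}G_iU_i'^{-1}$ with invertible factors. Take $T_j=V_jV_j'$. ∎

We also use the standard rank formulas (see [12])
$$r\begin{pmatrix}A&E\\0&B\end{pmatrix}=r(B)+r\begin{pmatrix}A&EL\end{pmatrix}=r(A)+r(B)+r(REL), \tag{3.9}$$
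which hold whenever the range of $L$ is $\ker B$ and $\ker R$ is the range of $A$.

**Proof of Theorem 2.1.** Clearly (3) implies (1).

Suppose that (1.1) has a solution. Then $x_i\mapsto x_i+X_iy_i$ is a linear bijection from the paths of the homogeneous system to those of (1.1). It preserves the conditions $v_m=0$ and $v_{n+1}=0$. So the ranks in (2.1) do not change when the $E_i$ are replaced by zero. After this replacement, every nonzero entry lies in a block column containing some $A_i$ or $C_i$, or in a block row containing some $B_i$ or $D_i$. The right sides of (2.1) count these columns and rows. Hence consistent systems satisfy (2.1). Upper bounds on ranks pass to limits, so (1) implies (2).

We deduce (3) from (2) in three steps.

**Step 1. Separating the finite part.** Take $\mathcal L_i$ from Lemma 3.1 and put $\gamma_i=\dim\bigl(\mathcal L_i\cap(\mathbb F^{p_i}\oplus0)\bigr)$. The projection of $\mathcal L_i$ to $\mathbb F^{q_i}$ has dimension $q_i-\gamma_i$.

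For invertible $P,Q$ we may replace $A_i,C_{i-1},B_i,D_{i-1},X_i$ by $A_iP,C_{i-1}P,QB_i,QD_{i-1},P^{-1}X_iQ^{-1}$. This acts on $\mathcal V_i$ by $(x,y)\mapsto(P^{-1}x,Qy)$. We may therefore assume that, for some matrix $X_i^0$,
$$\mathcal L_i=\left\{\left(\binom{\xi}{X_i^0\zeta},\binom0\zeta\right):\ \xi\in\mathbb F^{\gamma_i},\ \zeta\in\mathbb F^{q_i-\gamma_i}\right\}. \tag{3.10}$$
Partition $A_i=(A_i'\ \ A_i'')$, $C_i=(C_i'\ \ C_i'')$, $B_i=\binom{B_i'}{B_i''}$ and $D_i=\binom{D_i'}{D_i''}$ accordingly, and put
$$\widehat A_i=(A_i'\ \ C_i'),\qquad\widehat B_i=\binom{B_i'}{D_i'},\qquad\widehat E_i=E_i-A_i''X_i^0B_i''-C_i''X_{i+1}^0D_i''.$$

The paths from $\mathcal L_i$ to $\mathcal L_{i+1}$ correspond to the solutions of $\widehat A_i\binom{\xi_i}{\xi_{i+1}}=\widehat E_iz$, $\widehat B_iz=0$. This linear system has $g_i+\ell_i$ unknowns and a solution space of dimension at least $\ell_i$. Thus
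$$r\begin{pmatrix}\widehat A_i&\widehat E_i\\0&\widehat B_i\end{pmatrix}\le g_i. \tag{3.11}$$

We shall perturb only $\widehat A_i$ and $\widehat B_i$, and take $X_i(t)=\operatorname{diag}(Y_i(t),X_i^0)$. The equations to be satisfied become
$$\widehat A_i(t)\,Y_{[i]}(t)\,\widehat B_i(t)=\widehat E_i. \tag{3.12}$$

**Step 2. Factorization.** Put $u_i=r(\widehat B_i)$ and $s_i=g_i-u_i$. Write $\widehat B_i=G_iH_i$, where $G_i$ has $u_i$ columns. By (3.9) and (3.11), there is a factorization
$$\begin{pmatrix}\widehat A_i&\widehat E_i(I-H_i^\dagger H_i)\end{pmatrix}=F_i\begin{pmatrix}K_i&M_i\end{pmatrix}$$
in which $F_i$ has $s_i$ columns. With $\Theta_i=(F_i\ \ \widehat E_iH_i^\dagger)$ and $\Xi_i=\binom{M_i}{H_i}$, we obtain
$$\widehat A_i=\Theta_i\binom{K_i}0,\qquad\widehat B_i=\begin{pmatrix}0&G_i\end{pmatrix}\Xi_i,\qquad\widehat E_i=\Theta_i\Xi_i. \tag{3.13}$$

**Step 3. Deformation.** Apply Lemma 3.2(2) to $K$ and to $G^*$. We get rigid zigzags $\widetilde K$, $\widetilde G^*$ and scalings $U_i,V_i,U_i',V_i'$ such that
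$$U_i(t)^{-1}\widetilde K_iV_{[i]}(t)\qquad\text{and}\qquad V'_{[i]}(t)\widetilde G_iU_i'(t)^{-1}$$
are polynomials with values $K_i$ and $G_i$ at $0$. By Lemma 3.3, $\widetilde K_i$ and $\widetilde G_i$ have full rank, and $\widetilde K_iT_{[i]}\widetilde G_i=0$ for some invertible $T_1,\dots,T_{k+1}$.

Choose $Q_i$ with $\widetilde K_iT_{[i]}Q_i=I$. The square matrix $\widetilde\Psi_i=(Q_i\ \ \widetilde G_i)$ is invertible, since $\widetilde K_iT_{[i]}\widetilde\Psi_i=(I\ \ 0)$ and $\widetilde G_i$ is injective. The same identity shows that the first $s_i$ rows of $\widetilde\Phi_i=(T_{[i]}\widetilde\Psi_i)^{-1}$ form $\widetilde K_i$.

Let $\Delta_i(t)=\operatorname{diag}(U_i(t)^{-1},\,tU_i'(t))$, and define
$$\Phi_i(t)=\Delta_i(t)\widetilde\Phi_iV_{[i]}(t),\qquad\Psi_i(t)=tV'_{[i]}(t)\widetilde\Psi_i\Delta_i(t)^{-1},\qquad Y_j(t)=t^{-1}V_j(t)^{-1}T_jV_j'(t)^{-1}.$$
Then $\Phi_i$ and $\Psi_i$ are polynomials, and
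$$\Phi_i(0)=\binom{K_i}0,\qquad\Psi_i(0)=\begin{pmatrix}0&G_i\end{pmatrix},\qquad\Phi_i(t)Y_{[i]}(t)\Psi_i(t)=I .$$
By (3.13), the polynomials $\widehat A_i(t)=\Theta_i\Phi_i(t)$ and $\widehat B_i(t)=\Psi_i(t)\Xi_i$ have the required values at $0$ and satisfy (3.12). Finally,
$$t^{2k+1}Y_j(t)=\bigl(t^kV_j(t)^{-1}\bigr)\,T_j\,\bigl(t^kV_j'(t)^{-1}\bigr)$$
is a polynomial. ∎

**Proof of Theorem 2.2.** Let all unknowns be scalars. Take (1.2) as the first equation, and put $A_i=B_i=1$ and $C_i=D_i=E_i=0$ for $2\le i\le k$. This system is almost consistent: use (1.3), put $C_i=D_i=t$ for $i\ge2$, and take $X_i=(-1)^{i-1}t^{1-2i}$.

Consider a solution of an $\varepsilon$-perturbed system, whose matrices we mark with tildes. For small $\varepsilon$ the matrix $\widetilde E_1$ is invertible. The $2\times2$ matrix $\widetilde E_1-\widetilde A_1X_1\widetilde B_1=\widetilde C_1X_2\widetilde D_1$ has a null vector $z\ne0$. From $z=\widetilde E_1^{-1}\widetilde A_1X_1\widetilde B_1z$ we get $\widetilde B_1z\ne0$, and then
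$$\widetilde B_1\widetilde E_1^{-1}\widetilde A_1X_1=1.$$
Since $B_1E_1^{-1}A_1=0$, it follows that $|X_1|\ge c_1\varepsilon^{-1}$ for a constant $c_1>0$. The $i$th equation gives
$$\varepsilon^2|X_{i+1}|\ge(1-\varepsilon)^2|X_i|-2 .$$
By induction, $|X_i|\ge c_i\varepsilon^{1-2i}$ with $c_i>0$ for all small $\varepsilon$. Take $i=k+1$. ∎

**Remark 3.4.** If arbitrary sizes, including zero, are allowed, no inequality in (2.1) can be omitted. Fix one of them. Let all sizes be $1$, except that the two end terms on its right side are $0$. Put $E_m=1$ and $C_i=D_i=A_{i+1}=B_{i+1}=1$ for $m\le i<n$, and let all other data be zero.

If $[m',n']\not\supseteq[m,n]$, the equations $m',\dots,n'$ are consistent, so their four inequalities hold. If $[m',n']\supseteq[m,n]$, the four matrices have rank $2(n-m)+1$. This exceeds the right side only in the chosen inequality.

For one-sided equations the criterion becomes a condition on products.

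**Corollary 3.5.** *The system $A_iX_i+X_{i+1}D_i=E_i$, $i=1,\dots,k$, over $\mathbb F$ is a limit of consistent systems of the same form if and only if*
$$r\left(\begin{pmatrix}-A_n&E_n\\0&D_n\end{pmatrix}\cdots\begin{pmatrix}-A_m&E_m\\0&D_m\end{pmatrix}\right)\le p_m+q_{n+1}\qquad(1\le m\le n\le k).$$

*Proof.* Here $B_i=I$, $C_i=I$ and $\ell_i=q_i$. Small perturbations of $B_i$ and $C_i$ are invertible and can be divided out. So the property in question is almost consistency. Let $\Pi$ be the displayed product. A path is freely determined by $v_m$, and $v_{n+1}=\Pi v_m$. The numbers (3.2) are therefore $p_m$, $\ p_m+q_{n+1}-r(\Pi)$, $\ 0$ and $q_{n+1}$. Apply Theorem 2.1. ∎

## 4. Limits of consistent systems of the form (1.4)

In this section $\mathbb F=\mathbb H$. For exact solvability, (1.4) reduces to (1.1) by averaging $X_i$ and $X_i^{\eta*}$ [8]. That argument is not available here, because the perturbations from Section 3 need not satisfy $B_i=A_i^{\eta*}$ and $D_i=C_i^{\eta*}$. We instead carry the symmetry through the construction.

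**Definition 4.1** ([13]). Let $\eta\in\{\mathbf i,\mathbf j,\mathbf k\}$ and put $M^{\eta*}=-\eta M^*\eta$. The matrix $M$ is *$\eta$-Hermitian* if $M=M^{\eta*}$.

**Theorem 4.2.** *Let $E_1,\dots,E_k$ be $\eta$-Hermitian, and put $B_i=A_i^{\eta*}$ and $D_i=C_i^{\eta*}$. The following statements are equivalent.*

*(1) The system (1.4) is a limit of systems of the same form that have $\eta$-Hermitian solutions.*

*(2) The system (1.1) is almost consistent.*

*(3) The following $k(k+1)/2$ inequalities hold:*
$$r(W^{AD}_{m,n})\le\sum_{i=m}^n(p_i+p_{i+1})\qquad(1\le m\le n\le k). \tag{4.1}$$

*(4) As $t\to0^+$, there are $A_i(t)=A_i+O(t)$, $C_i(t)=C_i+O(t)$ and $\eta$-Hermitian $X_j(t)=O(t^{-(2k+1)})$ satisfying (1.4) with the given $E_i$.*

*For every $k$ there is such a system for which the exponent $2k+1$ in (4) cannot be lowered.*

*Proof.* The implications (4) ⇒ (1) ⇒ (2) are clear, and (2) ⇒ (3) follows from Theorem 2.1. The system in the proof of Theorem 2.2 has the form (1.4), which gives the last assertion. It remains to prove (3) ⇒ (4).

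Write $M^\star=M^{\eta*}$. This involution reverses products and preserves rank. Every $\eta$-Hermitian matrix equals $U\Sigma U^\star$ with $U$ unitary and $\Sigma$ real, diagonal and nonnegative [10]. In particular, one of rank at most $\delta$ can be written as $\Omega\Omega^\star$, where $\Omega$ has $\delta$ columns.

**Step 1. Lagrangian subspaces.** Equip $\mathcal V_i=\mathbb H^{p_i}\oplus\mathbb H^{p_i}$ with the nondegenerate form
$$\langle(x,y),(x',y')\rangle=x^\star y'-y^\star x'.$$
Call $\mathcal F$ *isotropic* if $\mathcal F\subseteq\mathcal F^\perp$, and *Lagrangian* if $\mathcal F=\mathcal F^\perp$. If $\mathcal F$ is isotropic and $\mathcal H$ is Lagrangian, then $\mathcal F+(\mathcal H\cap\mathcal F^\perp)$ is isotropic of dimension $p_i$, hence Lagrangian. Taking $\mathcal H=\mathbb H^{p_i}\oplus0$ shows that every isotropic subspace lies in a Lagrangian one.

For any two paths, (3.1) gives
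$$\langle v_i,v_i'\rangle+\langle v_{i+1},v_{i+1}'\rangle=(E_iz_i)^\star z_i'-z_i^\star E_iz_i'=0. \tag{4.2}$$
Write $e=e_{m,n}$, $\mathcal S_0=\mathcal S_{m,n}(0)$ and $\mathcal S_1=\mathcal S_{m,n}(\mathcal V)$. By (4.2), $\mathcal S_0\subseteq\mathcal S_1\subseteq\mathcal S_0^\perp$. The matrix $W_{m,n}$ is $\eta$-Hermitian, so (3.2) gives
$$e(\mathcal V,0)=e(0,\mathcal V),\qquad e(\mathcal V,\mathcal V)=e(0,0). \tag{4.3}$$
By (3.4),
$$e(\mathcal V,0)=e(0,0)-p_m+\dim\mathcal S_0,\qquad e(\mathcal V,\mathcal V)=e(0,\mathcal V)-p_m+\dim\mathcal S_1 .$$
Adding these equalities, we get $\dim\mathcal S_0+\dim\mathcal S_1=2p_m$. Hence $\mathcal S_1=\mathcal S_0^\perp$. Also $\dim\mathcal S_0\le p_m$, so $e(0,0)\ge e(\mathcal V,0)\ge0$ by (4.1). Thus all the inequalities (2.1) hold.

We claim that every isotropic seed $\mathcal F\subseteq\mathcal V_m$ lies in an admissible Lagrangian subspace. For $m=k+1$ any Lagrangian subspace containing $\mathcal F$ will do. For $m\le k$, choose a Lagrangian $\mathcal H\supseteq\mathcal S_{m,k}(0)$ and put $\mathcal L=\mathcal F+(\mathcal H\cap\mathcal F^\perp)$.

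For each $n$ we have $\mathcal H\subseteq\mathcal S_0^\perp=\mathcal S_1$. So $\mathcal L+\mathcal S_1=\mathcal F+\mathcal S_1$, and $e(\mathcal L,\mathcal V)\ge0$ by (3.5). Both $\dim\mathcal L/(\mathcal L\cap\mathcal S_1)$ and $\dim\mathcal S_0/(\mathcal L\cap\mathcal S_0)$ equal the rank of the pairing between $\mathcal L$ and $\mathcal S_0$. By (3.5) and (4.3), $e(\mathcal L,0)=e(\mathcal L,\mathcal V)\ge0$. This proves the claim.

If the subspace $\mathcal L$ in Fact 2 is Lagrangian, then $\mathcal T$ is isotropic by (4.2), and so is the seed inside it. Using the claim in place of Fact 1, we obtain Lemma 3.1 with every $\mathcal L_i$ Lagrangian.

**Step 2. Factorization.** The change of basis in Step 1 of Section 3 preserves the shape of (1.4) and the form $\langle\ ,\ \rangle$ when $Q=P^\star$. Use it to make $\mathcal L_i\cap(\mathbb H^{p_i}\oplus0)$ the span of the first $\gamma_i$ basis vectors. Since $\mathcal L_i$ is Lagrangian, it then has the form (3.10) with $X_i^0$ $\eta$-Hermitian. Hence (3.11) holds with $\widehat B_i=\widehat A_i^\star$ and $\widehat E_i=\widehat E_i^\star$.

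Put $s_i=r(\widehat A_i)$ and $\delta_i=g_i-2s_i$. Write $\widehat A_i=F_iK_i$, where $F_i$ has $s_i$ columns, and let $R_i=I-F_iF_i^\dagger$. By (3.9) and (3.11), $r(R_i\widehat E_iR_i^\star)\le\delta_i$. So $\delta_i\ge0$, and $R_i\widehat E_iR_i^\star=\Omega_i\Omega_i^\star$, where $\Omega_i$ has $\delta_i$ columns. Set
$$\Theta_i=\begin{pmatrix}F_i&\ \Omega_i&\ (I-\tfrac12F_iF_i^\dagger)\widehat E_i(F_i^\dagger)^\star\end{pmatrix},\qquad J_i=\begin{pmatrix}0&0&I_{s_i}\\0&I_{\delta_i}&0\\I_{s_i}&0&0\end{pmatrix}.$$
Multiplying out gives
$$\widehat A_i=\Theta_i\begin{pmatrix}K_i\\0\\0\end{pmatrix},\qquad\widehat E_i=\Theta_iJ_i\Theta_i^\star. \tag{4.4}$$

**Step 3. A symmetric version of Lemma 3.3.** Take $\widetilde K$, $U_i(t)$, $V_i(t)$ from Lemma 3.2(2). We claim that there are invertible $\eta$-Hermitian $T_j$ with
$$\widetilde K_iT_{[i]}\widetilde K_i^\star=0\qquad(i=1,\dots,k). \tag{4.5}$$

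The existence of such $T_j$ depends only on the equivalence class of $\widetilde K$. To prove it, we may therefore suppose that $\widetilde K$ is a sum of intervals, and so is real. Then $\partial_{\widetilde K,\widetilde K}$ over $\mathbb H$ is a direct sum of four copies of the same map over $\mathbb R$. Hence $\widetilde K$ is also rigid over $\mathbb R$.

Since $2s_i\le g_i$, Lemma 3.3 gives real invertible $Z_j$ with $\widetilde K_iZ_{[i]}\widetilde K_i^{\mathsf T}=0$. The transposes $Z_j^{\mathsf T}$ satisfy the same equations. For real $\mu$, the matrices
$$T_j=(Z_j+Z_j^{\mathsf T})+\mu\eta\,(Z_j-Z_j^{\mathsf T})$$
satisfy (4.5), and they are $\eta$-Hermitian because $\eta^\star=-\eta$. The polynomial $\det\bigl(Z_j+Z_j^{\mathsf T}+z(Z_j-Z_j^{\mathsf T})\bigr)$ is nonzero at $z=1$. It therefore has finitely many roots in $\mathbb R+\mathbb R\eta\cong\mathbb C$, and all $T_j$ are invertible for a suitable $\mu$.

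**Step 4. Deformation.** Fix $i$, and write $N_1=\widetilde K_i$ and $T=T_{[i]}$. By Lemma 3.3, $N_1$ has full row rank. Choose $N_3$ with $N_3TN_1^\star=I$. Replacing $N_3$ by $N_3-\frac12(N_3TN_3^\star)N_1$, we also get $N_3TN_3^\star=0$.

The rows of $N_1$ and $N_3$ span a nondegenerate subspace for the form defined by $T$. Its orthogonal complement is nondegenerate of dimension $\delta_i$, and has an orthonormal basis by [10]. Let $N_2$ have this basis as its rows. Then
$$\widetilde\Phi_i=\begin{pmatrix}N_1\\N_2\\N_3\end{pmatrix}\qquad\text{satisfies}\qquad\widetilde\Phi_iT_{[i]}\widetilde\Phi_i^\star=J_i. \tag{4.6}$$

Since $N_1$ is injective on the range of $V_{[i]}(0)$, there is a matrix $\Lambda$ with $N_2V_{[i]}(0)=\Lambda N_1V_{[i]}(0)$. The simultaneous replacement
$$N_2\mapsto N_2-\Lambda N_1,\qquad N_3\mapsto N_3+\Lambda^\star N_2-\tfrac12\Lambda^\star\Lambda N_1$$
preserves (4.6). We may therefore assume that $N_2V_{[i]}(t)=O(t)$.

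For $t>0$, define
$$\Phi_i(t)=\operatorname{diag}\bigl(U_i(t)^{-1},\,t^{1/2}I,\,tU_i(t)^\star\bigr)\,\widetilde\Phi_iV_{[i]}(t),\qquad Y_j(t)=t^{-1}V_j(t)^{-1}T_j\bigl(V_j(t)^{-1}\bigr)^\star.$$
Then $Y_j(t)$ is $\eta$-Hermitian of norm $O(t^{-(2k+1)})$, and
$$\Phi_i(t)=\begin{pmatrix}K_i\\0\\0\end{pmatrix}+O(t),\qquad\Phi_i(t)Y_{[i]}(t)\Phi_i(t)^\star=J_i .$$
By (4.4), $\widehat A_i(t)=\Theta_i\Phi_i(t)$ equals $\widehat A_i+O(t)$ and satisfies $\widehat A_i(t)Y_{[i]}(t)\widehat A_i(t)^\star=\widehat E_i$. Taking $X_j(t)=\operatorname{diag}(Y_j(t),X_j^0)$ proves (4). ∎

**Remark 4.3.** Theorem 4.2 becomes false if $M^{\eta*}$ is replaced by $M^*$. Let $k=2$, with scalar unknowns, $A_i=C_i=0\in\mathbb H^{2\times1}$, $E_1=I_2$ and $E_2=-I_2$. The inequalities (4.1) hold. However, a Hermitian solution of any nearby system $A_iX_iA_i^*+C_iX_{i+1}C_i^*=E_i$ would have $X_2>0$ by the first equation and $X_2<0$ by the second. No such sign obstruction arises in (1.4), because $\eta$-Hermitian matrices of equal size and rank are congruent.
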